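# The Exact Error of Indirect Co-Sufficient Sampling and a Minimax Optimal Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect co-sufficient sampling (ICSS) resamples a dataset by fixing random seeds and tuning the parameter until the simulated data reproduce an efficient estimator. Awan and Cai showed that an expected conditional KL divergence associated with this method tends to zero, without a rate.

We find the exact leading term of the expected divergence for the output of the algorithm in smooth models. With the maximum likelihood estimator it is $\gamma^2/(4n)+\tau^2/(2n)$, where $\gamma$ is the statistical curvature and $\tau$ depends on the simulator. An accept–reject step, which doubles the expected number of trials, removes the second term. We prove that the corrected sampler is locally asymptotically minimax, constant included, among all samplers that see only the estimator. In one-parameter curved models its error is two thirds of that of the usual plug-in conditional distribution. The results extend to other smooth efficient estimators, including randomized ones.

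**Keywords:** asymptotic sufficiency, indirect inference, statistical curvature, local minimax risk, synthetic data

## 1 Introduction

Let $T$ be an efficient estimator computed from a sample $\underline X=(X_1,\dots,X_n)$ drawn i.i.d. from $f_\theta$. *Approximate co-sufficient sampling* aims to draw a new sample from the conditional law of $\underline X$ given $T$ without knowing $\theta$. Unless $T$ is sufficient, some error is unavoidable. We determine the smallest possible error and give a simulation-based method that attains it.

**Goodness-of-fit Tests:** Resampled copies of the data can calibrate any test statistic. Barber and Janson [2022] condition on a perturbed maximum likelihood estimator (MLE), substitute it for $\theta$ in the conditional law, and bound the resulting total variation error. Zhu and Barber [2023] and Xie and Huang [2025] extend this plug-in approach, and Bhaduri et al. [2025] condition on posterior draws instead. The guarantees in these works are upper bounds.

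**Co-sufficient Sampling via Indirect Inference:** ICSS originates with Engen and Lillegård [1997], who used sufficient statistics. Lindqvist and Taraldsen [2005] showed that it is exact under a pivotal condition and otherwise needs Jacobian weights. Awan and Cai [2020] extended ICSS to efficient estimators, with applications to synthetic data and differential privacy. Their Theorem 4.5 states that the expected KL divergence between the true conditional law and the conditional law under the tuned parameter $\theta^*$ is $o_p(1)$. That comparison holds $\theta^*$ fixed. In the algorithm $\theta^*$ depends on the seeds, so the output has a different law (Example 5.3).

**Higher-order Sufficiency:** It is classical that the MLE is sufficient up to $O(n^{-1/2})$ in total variation, and that adjoining likelihood derivatives improves the order. See Suzuki [1978] and Matsuda [1984], the latter of whom reviews earlier work of Pfanzagl and Michel. Kato [1995] studies a version for posterior densities in Kullback information. Efron [1975], following Fisher and Rao, identified statistical curvature as the source of the Fisher information lost by the MLE.

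**Our Contributions:** Put
$$e_n=\frac{\gamma^2}{4n}+\frac{\sigma_n^2}{2},$$
where $\gamma$ is the statistical curvature and $\sigma_n^2$ is the variance of the standardized difference between $T$ and the MLE. We obtain the following leading terms for the expected conditional divergence. The constants are defined in Section 4.

| Sampler | Leading term |
|---|---|
| ICSS | $e_n+\tau^2/(2n)$ |
| Plug-in conditional law | $e_n+\gamma_0^2/(8n)$ |
| Corrected ICSS | $e_n$ |
| Any sampler, in the local worst case | at least $e_n$ |

All four lines hold for a rescaled squared Hellinger distance, with no assumption that the ICSS equation has a unique solution. All four hold as lower bounds for the KL divergence. For the two ICSS samplers the KL bounds are equalities under unique solvability, which Awan and Cai also assume, and a logarithmic moment condition.

We require more smoothness than Awan and Cai. Efficiency alone cannot give any fixed polynomial rate, as Example 5.1 shows. On the other hand, we do not need their condition on the third derivatives of the log density of $T$.

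The Jacobian weight behind the correction is known (Remark 3.3). To our knowledge, the exact errors, the matching lower bound, and the optimality of the correction are new.

**Organization:** Section 2 fixes notation and Section 3 describes the samplers. Section 4 states the results, Section 5 gives examples, and Section 6 discusses their scope. All proofs are in Section 7.

## 2 Background and notation

The parameter space $\Theta\subset\mathbb R^p$ is open and $p$ is fixed. We write $S(\theta,x)=\nabla_\theta\log f_\theta(x)$ for the score. We work near a point $\theta_0$ at which the Fisher information is positive definite. After a linear change of parameter, we take $I(\theta_0)=\mathrm{Id}$. Put $L_\theta(\underline x)=\prod_i f_\theta(x_i)/f_{\theta_0}(x_i)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_m$ denotes the $L^m$ norm.

Let $P_\theta$ be the law of $(\underline X,T)$, and let $P_{\theta,t}$ be the law of $\underline X$ given $T=t$. A *sampler* is any Markov kernel $t\mapsto Q_t$, and it may depend on $n$. Its risks are
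$$\mathcal K_n(\theta,Q)=\mathbb E_\theta\,\mathrm{KL}(P_{\theta,T}\,\|\,Q_T),\qquad \mathcal H_n(\theta,Q)=4\,\mathbb E_\theta\,H^2(P_{\theta,T}\,\|\,Q_T),$$
where $H^2(f\|g)=1-\int\sqrt{fg}$. The factor 4 puts the two risks on the same scale.

A sequence is *negligible* if it is $O(n^{-m})$ for every $m$. An event has *overwhelming probability* if its complement has negligible probability. Random variables have *bounded moments* if each of their moments is bounded in $n$. The letter $C$ denotes constants that do not depend on $n$.

## 3 Methodology

**Assumption 3.1.** (A0) The seed and sample spaces are standard Borel. There is a measurable simulator $(\theta,\omega)\mapsto X_\theta(\omega)$ with $X_\theta(\omega)\sim f_\theta$. The estimator is $T=\hat\theta(\underline X,\xi)$, where $\xi$ is optional independent noise whose law does not depend on $\theta$.

Draw independent seeds $\omega_1,\dots,\omega_n$ and a fresh $\xi$, which we also count among the seeds. Define
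$$\Psi(\theta)=\hat\theta(X_\theta(\underline\omega),\xi),$$
and let $J(\theta)$ be the Jacobian matrix of $\Psi$. Given the observed value $T=t$, ICSS solves
$$\Psi(\theta^*)=t. \tag{1}$$
A *solver* is a measurable rule which, given $t$ and the seeds, returns a solution of (1) or reports failure.

**Algorithm 1: ICSS and corrected ICSS**

*Input:* the observed estimate $t$.

1. Draw fresh seeds and apply the solver to (1). If it fails, start again.
2. For ICSS, set $\pi=1$. For corrected ICSS, set $\pi=\min\{1,\ 1/(2|\det J(\theta^*)|)\}$, with $\pi=1$ if $J(\theta^*)$ does not exist.
3. Accept with probability $\pi$. Otherwise start again.

*Output:* $\underline Y=X_{\theta^*}(\underline\omega)$.

If a trial has zero probability of success at some $t$, define $Q_t$ arbitrarily there. The algorithm uses only the simulator, the estimator, and the derivative of their composition. The next lemma gives the law of its output.

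**Lemma 3.2.** *Assume (A0). Let $O\subset\Theta$ be open, and suppose $f_\theta>0$ for $\theta\in O\cup\{\theta_0,\theta'\}$. Let $G$ be a seed event on which $\Psi$ is $C^1$ on $O$. Let $\bar Q_t(d\underline x)$ be the probability that one trial has seeds in $G$, finds $\theta^*\in O$, accepts, and outputs a point of $d\underline x$.*

*Set $w(\theta)=\pi|\det J(\theta)|$ if $G$ occurs and the solver returns $\theta$ for the target $\Psi(\theta)$, and set $w(\theta)=0$ otherwise. Then*
$$dt\,\bar Q_t(d\underline x)=W(\underline x,t)\,P_{\theta'}(d\underline x,dt),$$
*where*
$$W(\underline x,t)=\int_O\frac{L_\theta(\underline x)}{L_{\theta'}(\underline x)}\,\mathbb E\big[w(\theta)\mid X_\theta(\underline\omega)=\underline x,\ \Psi(\theta)=t\big]\,d\theta. \tag{2}$$
*In particular, $\bar Q_t\propto W P_{\theta',t}$ for $P_{\theta'}$-almost every $t$ with $\mathbb E_{\theta'}[W\mid T=t]>0$.*

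**Remark 3.3 (Related Methods).** The change of variables in Lemma 3.2 and the weight $1/|\det J|$ appear in Lindqvist and Taraldsen [2005]. Lindqvist et al. [2020] combine them with rejection sampling. Forneron and Ng [2015] and Meeds and Welling [2015] use the same weight for posterior sampling. Algorithm 1 caps the weight, so no global bound on it is needed.

## 4 Main results

Fix a closed ball $\Theta_0\subset\Theta$ centered at $\theta_0$. Call a function $g(\alpha,x)$ *$k$-regular* if $(\alpha,\theta)\mapsto g(\alpha,X_\theta(\omega))$ is $C^k$ on $\Theta_0^2$ and its derivatives of orders $0,\dots,k$ are bounded by an envelope $M(\omega)$ with all moments finite.

Let $\tilde\theta(\underline x)$ maximize the likelihood over $\Theta_0$, and put
$$\Delta(\underline x,t)=\sqrt n\,\{t-\tilde\theta(\underline x)\}.$$
Fix $\kappa\in(0,1/2]$ and a sequence $n^{-1/2}\le\delta_n\le n^{-\kappa}$. Set $R_n=n^{\kappa/10}$. Let $\Theta_n$ and $\mathcal T_n$ be the open balls about $\theta_0$ of radii $R_n/\sqrt n$ and $R_n/(2\sqrt n)$.

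**Assumption 4.1.**

(A1) For each $x$, the map $\alpha\mapsto f_\alpha(x)$ is positive and $C^4$ on $\Theta_0$. The score is 3-regular. The ball $\Theta_0$ is small enough that $\mathbb E_\theta\nabla^2\log f_\alpha(X)\preceq-\mathrm{Id}/2$ for all $\alpha,\theta\in\Theta_0$.

(A2) With overwhelming probability, $\theta\mapsto\Delta(X_\theta(\underline\omega),\Psi(\theta))$ is $C^1$ on $\Theta_n$, and both this map and its derivative are bounded there by $\delta_n\Gamma_n$, where $\Gamma_n$ has bounded moments.

(A3) Let $b(\theta,\omega)=\operatorname{tr}\frac{d}{d\theta}S(\theta,X_\theta(\omega))$, using the total derivative. The function $\beta(\theta,x)=\mathbb E[b(\theta,\omega)\mid X_\theta(\omega)=x]$ has a 2-regular version.

(A4) For large $n$, Equation (1) has at most one solution, the solver returns it when it exists, and $\Psi$ is almost surely $C^1$ on $\Theta_0$. There is $\Lambda_n(\underline x,t)\ge0$ such that, for all $\theta\in\Theta_0$,
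$$\mathbb E\big[\min\{1,|\det J(\theta)|\}\mid X_\theta(\underline\omega)=\underline x,\ \Psi(\theta)=t\big]\ge e^{-\Lambda_n(\underline x,t)},$$
$$\mathbb E_\theta\big[\Lambda_n^2+\log^2(1+|T|)\big]\le n^C.$$

Assumption (A2) says that $T$ is smoothly within order $\delta_n/\sqrt n$ of the MLE. We need (A3) only for uncorrected ICSS, and (A4) only for upper bounds on the KL risk. Conditions (A1) and (A3) hold, for example, for any smooth family of positive densities on a compact interval, simulated by inversion.

To define the constants, evaluate everything at $\theta_0$ and remove the projections on the score:
$$a(x)=\nabla^2\log f_{\theta_0}(x)+\mathrm{Id}-\mathcal C(S(\theta_0,x)),\qquad \mathcal C(u)=\mathbb E\big[(S^\top u)\nabla^2\log f_{\theta_0}\big],$$
$$\beta^\perp(x)=\beta(\theta_0,x)-c_1^\top S(\theta_0,x),\qquad c_1=\mathbb E[\beta S].$$
Then set
$$\gamma^2=\mathbb E|a(X)|^2,\qquad\gamma_0^2=\mathbb E(\operatorname{tr}a(X))^2,\qquad\tau^2=\mathbb E\,\beta^\perp(X)^2,$$
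$$\sigma_n^2=\operatorname{tr}\operatorname{Var}\big(\Delta\,1\{|\Delta|\le1\}\big),\qquad e_n=\frac{\gamma^2}{4n}+\frac{\sigma_n^2}2.$$
When $p=1$, $\gamma=\gamma_0$ is Efron's curvature. Throughout, $\theta_n=\theta_0+h_n/\sqrt n$ for an arbitrary bounded sequence $h_n$.

### 4.1 Solving the ICSS equation

Call a solver *local* if, with overwhelming probability, it returns a solution in $\Theta_n$ for every $t\in\mathcal T_n$.

**Proposition 4.2.** *Assume (A0)–(A2). With overwhelming probability, Equation (1) has exactly one solution in $\Theta_n$ for every $t\in\mathcal T_n$, and it is the limit of*
$$\theta^{(0)}=t,\qquad\theta^{(k+1)}=\theta^{(k)}+t-\Psi(\theta^{(k)}). \tag{3}$$
*If $t=T$ is computed from data drawn under $\theta_n$, then $\Psi(\theta^{(k)})-T=O_p(n^{-(k+1)/2})$ for each $k$.*

Thus the limit of (3) is a local solver, and so is the solver in (A4). The recursion is the iterative bootstrap with one simulated sample [Guerrier et al., 2019]. Its first step is the one-step method of Awan and Cai, whose error $o_p(n^{-1/2})$ becomes $O_p(n^{-1})$ under our assumptions.

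### 4.2 Distributional results

**Theorem 4.3.** *Assume (A0)–(A2), and use any local solver.*

1. *Corrected ICSS satisfies $\mathcal H_n(\theta_n,Q)=e_n+o(\delta_n^2)$. Its expected number of trials is $2+o(1)$, uniformly over $t\in\mathcal T_n$.*
2. *Under (A3), ICSS satisfies $\mathcal H_n(\theta_n,Q)=e_n+\tau^2/(2n)+o(\delta_n^2)$.*
3. *In both cases the same expression is a lower bound for $\mathcal K_n(\theta_n,Q)$. Under (A4) it equals $\mathcal K_n(\theta_n,Q)$.*

For the MLE we have $\delta_n=n^{-1/2}$ and $\sigma_n=0$, so under (A0)–(A4),
$$n\mathcal K_n\to\frac{\gamma^2}4+\frac{\tau^2}2\quad\text{for ICSS},\qquad n\mathcal K_n\to\frac{\gamma^2}4\quad\text{for corrected ICSS}.$$

The *plug-in sampler* uses the conditional law with $t$ in place of $\theta$. For $t\in\Theta_0$ it is $Q_t\propto L_t\,P_{\theta_0,t}$, whenever this can be normalized. This is the law on which the method of Barber and Janson [2022] is built.

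**Proposition 4.4.** *Under (A0)–(A2), the plug-in sampler satisfies*
$$\mathcal H_n(\theta_n,Q)=e_n+\frac{\gamma_0^2}{8n}+o(\delta_n^2).$$
*The same expression is a lower bound for $\mathcal K_n(\theta_n,Q)$.*

### 4.3 Optimality

**Theorem 4.5.** *Assume (A0)–(A2). For every sequence of samplers $Q$ and every $m_n\to\infty$,*
$$\sup_{|\theta-\theta_0|\le m_n/\sqrt n}\mathcal K_n(\theta,Q)\ \ge\ e_n-o(\delta_n^2).$$
*The same bound holds for $\mathcal H_n$.*

The samplers in Theorem 4.5 may use the likelihood, unlimited computation, and the value of $\theta_0$. Theorem 4.3 holds along every bounded sequence $h_n$, and hence uniformly over $|h|\le m_n$ if $m_n$ grows slowly enough. Corrected ICSS is therefore locally asymptotically minimax for $\mathcal H_n$, and under (A4) also for $\mathcal K_n$. Among estimators satisfying (A2) with $\delta_n=n^{-1/2}$, the MLE gives the smallest constant.

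**Remark 4.6 (Tests and Synthetic Data).** Compute a Monte Carlo $p$-value from any test statistic and any number of independent copies drawn from $Q_T$. It would be exactly valid if $\underline X$ were also drawn from $Q_T$, as in the argument of Barber and Janson [2022]. Since $\mathrm{TV}\le\sqrt2H$, the type I error exceeds its nominal level by at most $\sqrt{\mathcal H_n/2}$. For corrected ICSS with the MLE, this is $(\gamma+o(1))/\sqrt{8n}$. For synthetic data, the data processing inequality gives $\mathrm{KL}(\underline X\|\underline Y)\le\mathcal K_n$.

## 5 Examples

**Example 5.1 (Estimators).** Assumption (A2) holds with $\Delta=0$ for any estimator that, with overwhelming probability, equals $\tilde\theta$ on all the samples $X_\theta(\underline\omega)$, $\theta\in\Theta_n$. This includes the MLE when the log-likelihood is concave.

Now let $T=\tilde\theta+\delta_n\xi/\sqrt n$, where $\xi$ has a fixed law with all moments. Privacy mechanisms often add noise in this way. Then (A2) holds, and
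$$\sigma_n^2=\delta_n^2\{\operatorname{tr}\operatorname{Var}\xi+o(1)\}.$$
Take $\delta_n=n^{-\kappa}$ and $\xi$ nondegenerate. This gives an efficient estimator for which no sampler has local worst-case risk of smaller order than $n^{-2\kappa}$, with $\kappa>0$ arbitrarily small.

**Example 5.2 (Logistic Location).** Let $X_\theta(\omega)=\theta+\omega$ with standard logistic seeds, and let $T$ be the MLE. All derivatives of the score are bounded, and $\Psi(\theta)=\theta+\Psi(0)$. Hence $J=1$ and $b=0$. Also $|T|\le\max_i|X_i|$, so (A0)–(A4) hold.

In the original parametrization, $S$ is uniform on $(-1,1)$ and $I=1/3$. The second derivative of the log density is $-(1-S^2)/2$, which is uncorrelated with $S$ and has variance $1/45$. Thus $\gamma^2=(1/45)/I^2=1/5$. ICSS has the optimal risk $\mathcal K_n\sim1/(20n)$, whereas the plug-in sampler has risk at least $(3+o(1))/(40n)$.

**Example 5.3 (Truncated Exponential).** Let $f_\theta(x)\propto e^{\theta x}$ on $[0,1]$, simulated by inversion, and let $T$ be the MLE. This model fails the pivotal condition of Lindqvist and Taraldsen [2005].

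Write $F_\theta$ for the distribution function. The derivative of $X_\theta(\omega)$ is $v(\theta,X_\theta(\omega))$, where $v=-\partial_\theta F_\theta/f_\theta\ge x(1-x)/C$ for $\theta\in\Theta_0$. The map $\Psi$ is an increasing bijection of $\mathbb R$. Moreover,
$$J=\frac{n^{-1}\sum_iv(\theta,X_i)}{I(\Psi)}\ge\frac{X_1(1-X_1)}{Cn},\qquad |T|\le\frac1{\min(\bar X,1-\bar X)}.$$
So (A0)–(A4) hold.

At $\theta_0=0$ we have $v=x(1-x)/2$ and $I=1/12$. Therefore $\beta^\perp(x)=6x(1-x)-1$ and $\tau^2=1/5$, while $\gamma=0$. Since $T$ is sufficient, the conditional law under any fixed $\theta^*$ has zero error. The output of ICSS nevertheless has $\mathcal K_n\sim1/(10n)$. Corrected ICSS has $\mathcal K_n=o(1/n)$.

## 6 Discussion

The error of ICSS is a sum of three terms, which come from the model, the estimator, and the simulator. Once the estimator is chosen, no sampler can remove the first two. The accept–reject step removes the third.

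Our results concern fixed dimension and smooth simulators. They exclude discrete data, where Equation (1) typically has no solution or a continuum of solutions. The lower bound concerns the conditional law given $T$. It does not apply to methods that condition on more information, or to the marginal divergence of a sampler that does not preserve $T$. We leave the optimal constant for that marginal problem open.

## 7 Supplementary materials

We abbreviate $\delta=\delta_n$, $R=R_n$ and $\mathcal T=\mathcal T_n$, and we take $n$ large. Put $\eta=R^6\delta^2$. Since $R^6\delta\le n^{-2\kappa/5}$, we have $\eta=o(\delta)$.

### 7.1 The exact law and the solver

*Proof of Lemma 3.2.* Fix seeds in $G$. The map $\Psi$ is injective on the set of $\theta\in O$ that the solver returns for the target $\Psi(\theta)$. The image of this set consists of the targets for which $\theta^*\in O$. Apply the area formula on this set and average over the seeds. For measurable $\psi\ge0$ this gives
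$$\iint\psi(\underline x,t)\,\bar Q_t(d\underline x)\,dt=\int_O\mathbb E\big[w(\theta)\,\psi(X_\theta(\underline\omega),\Psi(\theta))\big]\,d\theta.$$
The pair $(X_\theta(\underline\omega),\Psi(\theta))$ has law $P_\theta$, and $dP_\theta/dP_{\theta'}=L_\theta/L_{\theta'}$. The right side therefore equals $\mathbb E_{\theta'}[\psi W]$. The last claim follows from uniqueness of disintegration. ∎

We use two elementary facts. First, if $g(X_\theta(\omega))$ is continuous in $\theta$ and has an envelope with all moments, then
$$\nabla_\theta\mathbb E_\theta g=\mathbb E_\theta[g\,S(\theta,X)]. \tag{4}$$
To see this, write $f_{\theta'}-f_\theta$ as the integral of its derivative along a segment, multiply by $g$, and apply Fubini's theorem. The resulting integrand is continuous by dominated convergence on the seed space.

Set $s_n(\alpha,\theta)=n^{-1}\sum_iS(\alpha,X_\theta(\omega_i))$ and $s=\mathbb Es_n$. Applying (4) to $g=1$ and to $g=S(\alpha,\cdot)$ gives
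$$s(\theta,\theta)=0,\qquad\partial_\theta s(\theta_0,\theta_0)=\mathrm{Id}=-\partial_\alpha s(\theta_0,\theta_0).$$
Under (A3) it follows that $\mathbb E_\theta\beta(\theta,X)=0$ for all $\theta$. Then (4) gives $\mathbb E_{\theta_0}\partial_\alpha\beta(\theta_0,X)=-c_1$.

Second, let $g$ be $k$-regular, and let $g_n(\alpha,\theta)$ be its average over the seeds. For each derivative $\partial$ of order at most $k-1$, the variable $\sqrt n\sup_{\Theta_0^2}|\partial(g_n-\mathbb Eg_n)|$ has bounded moments. This follows from the Sobolev inequality $\sup|u|^m\le C\int(|u|^m+|\nabla u|^m)$, valid for $m>2p$, and Rosenthal's inequality under the integral.

Enlarge $\Gamma_n$ so that it is at least 1 and dominates these variables for $g=S$ and, under (A3), for $g=\beta$. Let $M$ be a common envelope. Let $G_n$ be the event on which the conclusion of (A2) holds and
$$\Gamma_n\le R^{1/2},\qquad n^{-1}\textstyle\sum_iM(\omega_i)\le\mathbb EM+1.$$
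By Markov's inequality, $G_n$ has overwhelming probability.

*Proof of Proposition 4.2.* Work on $G_n$, with $\theta\in\Theta_n$. The average log-likelihood of $X_\theta(\underline\omega)$ has Hessian at most $-\mathrm{Id}/4$ on $\Theta_0$. Its gradient at $\theta$ has norm at most $\Gamma_n/\sqrt n$. Its maximizer $\tilde\Psi(\theta)$ is therefore within $8\Gamma_n/\sqrt n$ of $\theta$ and solves the score equation. By the implicit function theorem,
$$\frac{d\tilde\Psi}{d\theta}-\mathrm{Id}=-(\partial_\alpha s_n)^{-1}(\partial_\alpha+\partial_\theta)s_n\quad\text{at }(\tilde\Psi(\theta),\theta). \tag{5}$$
Since $(\partial_\alpha+\partial_\theta)s$ vanishes on the diagonal, the right side is $O(\Gamma_n/\sqrt n)$. Using $\Psi=\tilde\Psi+\Delta/\sqrt n$ and (A2), we obtain
$$\sup_{\Theta_n}\big(|\Psi(\theta)-\theta|+|J(\theta)-\mathrm{Id}|\big)\le C\Gamma_n/\sqrt n=o(R/\sqrt n). \tag{6}$$

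Thus $\Psi$ is injective on $\Theta_n$. For $t\in\mathcal T$, the map $\theta\mapsto\theta+t-\Psi(\theta)$ sends the closed ball of radius $R/(4\sqrt n)$ about $t$ into itself. It is a contraction there with constant $C\Gamma_n/\sqrt n$. Hence (3) converges to the solution, and
$$|t-\Psi(\theta^{(k)})|=|\theta^{(k+1)}-\theta^{(k)}|\le(C\Gamma_n/\sqrt n)^{k+1}.$$
Finally, under $\theta_n$ the estimator $T$ has the law of $\Psi(\theta_n)$. By (6) it lies in $\mathcal T$ with overwhelming probability. ∎

When a local solver is given, we intersect $G_n$ with the event in its definition.

### 7.2 Technical lemmas

For a pair $(\underline x,t)$, define
$$U=\sqrt n(t-\theta_0),\qquad A=n^{-1/2}\sum_ia(x_i),\qquad B=n^{-1/2}\sum_i\beta^\perp(x_i),\qquad N=(A,B,\Delta/\delta),$$
$$\zeta_h=-h^\top\Delta+n^{-1/2}\big(\tfrac12h^\top Ah-h^\top AU\big).$$
If (A3) is not assumed, set $B=0$ and omit all statements about $\beta$.

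**Lemma 7.1.** *There are a fixed cubic polynomial $\Pi$ and a fixed vector $c_2$ with the following property. On $G_n$, for all $\theta\in\Theta_n$ and $|h|<R$, the pair $(\underline x,t)=(X_\theta(\underline\omega),\Psi(\theta))$ satisfies*
$$|U|+|N|=O(R), \tag{7}$$
$$\log L_{\theta_0+h/\sqrt n}(\underline x)=h^\top U-\tfrac12|h|^2+n^{-1/2}\Pi(h,U)+\zeta_h+O(\eta), \tag{8}$$
$$n^{-1}\textstyle\sum_i\beta(\theta_0+h/\sqrt n,x_i)=n^{-1/2}\{B+c_1^\top(U-h)\}+O(\eta), \tag{9}$$
$$\det J(\theta)=1+n^{-1}\textstyle\sum_ib(\theta,\omega_i)+c_2^\top(t-\theta)+O(\eta), \tag{10}$$
$$N=N_0+o(1),\qquad\sqrt n(t-\theta)=\sqrt n\,s_n(\theta_0,\theta_0)+o(1). \tag{11}$$
*Here $N_0$ is the value of $N$ at $\theta=\theta_0$. All error bounds are deterministic and uniform.*

*Proof.* Put
$$D_1=\sqrt n\,s_n(\theta_0,\theta),\qquad D_2=\sqrt n\{\partial_\alpha s_n(\theta_0,\theta)+\mathrm{Id}\}=A+\mathcal C(D_1),\qquad D_3=\mathbb E_{\theta_0}\nabla^3\log f_{\theta_0}.$$
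On $G_n$, the quantities $D_1$, $D_2$ and $n^{-1/2}\sum_i\beta(\theta_0,x_i)=B+c_1^\top D_1$ are $O(R)$. Together with (6) and (A2), this proves (7).

Also $\partial_\alpha^2s_n(\theta_0,\theta)=D_3+O(R/\sqrt n)$, and the third derivatives of $s_n$ are bounded. Let $\tilde U=U-\Delta=\sqrt n(\tilde\theta-\theta_0)$. Taylor expansion of the log-likelihood, and of the score equation at $\tilde\theta$, gives
$$\log L_{\theta_0+h/\sqrt n}=h^\top D_1-\tfrac12|h|^2+n^{-1/2}\big(\tfrac12h^\top D_2h+\tfrac16D_3[h,h,h]\big)+O(R^4/n),$$
$$D_1=\tilde U-n^{-1/2}\big(D_2\tilde U+\tfrac12D_3[\tilde U,\tilde U]\big)+O(R^3/n).$$
In particular $D_1=U+O(R^2\delta)$, and so $D_2=A+\mathcal C(U)+O(R^2\delta)$. Substitute the second display into the first. In the terms carrying $n^{-1/2}$, replace $\tilde U$ by $U$ and $D_2$ by $A+\mathcal C(U)$. The error is $O(R^4\delta/\sqrt n)=O(\eta)$, which proves (8).

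By Taylor expansion, the left side of (9) is $n^{-1/2}(B+c_1^\top D_1-c_1^\top h)+O(R^2/n)$. Replacing $D_1$ by $U$ proves (9).

For (10), write $d_n=(\partial_\alpha+\partial_\theta)s_n$ and $d=\mathbb Ed_n$. In (5) we have $-\partial_\alpha s_n=\mathrm{Id}+O(R/\sqrt n)$ and
$$d_n(\tilde\Psi(\theta),\theta)=d_n(\theta,\theta)+\partial_\alpha d(\theta_0,\theta_0)[\tilde\Psi(\theta)-\theta]+O(R^2/n).$$
By (A2), $\Psi-\tilde\Psi$ and its derivative are $O(\eta)$. By (6), $\det J=1+\operatorname{tr}(J-\mathrm{Id})+O(R^2/n)$. Since $\operatorname{tr}d_n(\theta,\theta)=n^{-1}\sum_ib(\theta,\omega_i)$, we obtain (10) with $c_2=\partial_\alpha\operatorname{tr}d(\theta_0,\theta_0)$.

Finally, $a$ and $\beta^\perp$ are orthogonal to the score. By (4), the derivatives of $\mathbb E_\theta a$ and $\mathbb E_\theta\beta^\perp$ vanish at $\theta_0$, so they are $O(R/\sqrt n)$ on $\Theta_n$. On $G_n$ the $\theta$-derivatives of $A$ and $B$ are therefore $O(R)$. The same is true of $\Delta/\delta$ by (A2). Thus $N-N_0=O(R^2/\sqrt n)$. The second claim in (11) holds at $\theta_0$ because $U=D_1+o(1)$, and (6) extends it to $\Theta_n$. ∎

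Let $F$ be the set of pairs $(\underline x,t)$ with $t\in\mathcal T$ that satisfy (7)–(9), with the constants just obtained. It has overwhelming probability under $P_{\theta_n}$. From now on, set $A,B,\Delta$ to zero off $F$, and put
$$Z=\sqrt n(T-\theta_n)\,1\{T\in\mathcal T\}.$$
Unless indicated otherwise, functions of $(\underline X,T)$ are considered under $P=P_{\theta_n}$, with conditional laws $P_t$.

The variables $Z$ and $N$ are always $O(R)$. Hence (11) shows that they have bounded moments, that $Z$ converges in law to a standard normal vector, and that
$$\begin{gathered}\mathbb EA\to0,\qquad\mathbb E|A|^2\to\gamma^2,\qquad\mathbb E(\operatorname{tr}A)^2\to\gamma_0^2,\\ \operatorname{Var}B\to\tau^2,\qquad\operatorname{tr}\operatorname{Var}\Delta=\sigma_n^2+o(\delta^2).\end{gathered} \tag{12}$$

The next lemma converts an expansion of an unnormalized density into an expansion of the risk.

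**Lemma 7.2.** *Let $Q$ be a sampler, and let $q(\cdot,t)$ be the density of the absolutely continuous part of $Q_t$ with respect to $P_t$. Suppose there are functions $W\ge0$, $W^\circ$ and $V$ of $(\underline x,t)$ such that:*

1. *$\mathrm{TV}\big(Q_t,\ WP_t/\mathbb E[W\mid T=t]\big)$ is negligible, uniformly over almost all $t\in\mathcal T$ with $0<\mathbb E[W\mid T=t]<\infty$;*
2. *$\mathbb E[|W-W^\circ|;\,T\in\mathcal T]$ is negligible, and $W^\circ=\nu(T)e^{V+O(\eta)}1_F$ with $\nu\ge n^{-C}$;*
3. *$V=0$ off $F$, $\sup|V|\to0$, and $\|V\|_4=O(\delta)$.*

*Then $\mathcal H_n(\theta_n,Q)=\frac12\mathbb E\operatorname{Var}(V\mid T)+o(\delta^2)$. The same expression is a lower bound for $\mathcal K_n(\theta_n,Q)$, with equality if $\|\log^-q\|_2\le n^C$.*

*Proof.* Let $\varepsilon_n>0$ be a negligible bound on $P(F^c)$ and on the errors in conditions 1 and 2. Let $\mathcal T'$ consist of the $t\in\mathcal T$ at which both $P_t(F^c)$ and $\mathbb E[|W-W^\circ|\mid T=t]$ are at most $\sqrt{\varepsilon_n}$. By Markov's inequality, $T\in\mathcal T'$ with overwhelming probability.

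On $\mathcal T'$ we have $\mathbb E[W^\circ\mid T]\ge n^{-C}/2$. Define $q^\circ=W^\circ/\mathbb E[W^\circ\mid T]$ there. Then $q^\circ\le2$, and $\mathbb E[|q-q^\circ|;\,T\in\mathcal T']$ is negligible. Put
$$F'=F\cap\{T\in\mathcal T'\}\cap\{|q-q^\circ|\le1/n\}.$$
It follows that both $P(F'^c)$ and $1-\mathbb E[q;F']$ are negligible.

On $F'$, $q\to1$ uniformly, and
$$\begin{aligned}\log q&=V-\log\mathbb E[e^V1_F\mid T]+O(\eta)\\&=V-\mathbb E[V\mid T]+O\big(\mathbb E[V^2\mid T]+\eta\big).\end{aligned} \tag{13}$$
By condition 3, $\mathbb E[(\log q)^2;F']=\mathbb E\operatorname{Var}(V\mid T)+o(\delta^2)$.

Define
$$\varphi_H(u)=2(\sqrt u-1)^2,\qquad\varphi_K(u)=u-1-\log u.$$
Both are asymptotic to $\frac12(\log u)^2$ as $u\to1$. Up to negligible terms,
$$\mathcal H_n=4(1-\mathbb E\sqrt q)=\mathbb E[\varphi_H(q);F'],$$
$$\mathcal K_n=-\mathbb E\log q=\mathbb E[\varphi_K(q);F']+\mathbb E[-\log q;F'^c].$$
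The last term is at least $-\mathbb E[q;F'^c]$, which is negligible. It is at most $\|\log^-q\|_2\,P(F'^c)^{1/2}$. ∎

**Lemma 7.3.** *Corrected ICSS, ICSS under (A3), and the plug-in sampler satisfy conditions 1–3 of Lemma 7.2 with*
$$V=-Z^\top\Delta+n^{-1/2}\big\{\tfrac12(\operatorname{tr}A-Z^\top AZ)+B_*\big\}, \tag{14}$$
*where $B_*$ equals $0$, $B$ and $-\frac12\operatorname{tr}A$, respectively.*

*Proof.* Condition 3 follows from $|V|=O(R^3\delta)$ and the moment bounds.

*The two ICSS samplers.* Take $W$ from Lemma 3.2, with $O=\Theta_n$, $G=G_n$ and $\theta'=\theta_n$. For $t\in\mathcal T$, a trial with seeds in $G_n$ finds the solution in $\Theta_n$ and accepts it with probability at least $1/4$, by (6). Since $G_n^c$ has negligible probability, condition 1 holds.

When $\Psi(\theta)\in\mathcal T$, the weight $w(\theta)$ equals $1_{G_n}\det J(\theta)$ for ICSS and $\frac121_{G_n}$ for corrected ICSS. Constant factors do not matter, so write $w=1_{G_n}(\det J)^\chi$, with $\chi=1$ and $\chi=0$ respectively.

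Define $w^\circ=w$ on $G_n$. Off $G_n$, define
$$w^\circ(\theta)=1+\chi\big\{n^{-1}\textstyle\sum_ib(\theta,\omega_i)+c_2^\top(\Psi(\theta)-\theta)\big\}.$$
By (10), this formula holds up to $O(\eta)$ on $G_n$ as well. Let $W^\circ$ be $1_F$ times the integral (2), with $w^\circ$ in place of $w$. Lemma 7.1 shows that $W=0$ almost surely on $\{T\in\mathcal T\}\setminus F$. Therefore
$$\mathbb E[|W-W^\circ|;\,T\in\mathcal T]\le\int_{\Theta_n}\mathbb E\big[|w(\theta)-w^\circ(\theta)|;\ \Psi(\theta)\in\mathcal T\big]\,d\theta.$$
This is negligible by the Cauchy–Schwarz inequality.

The seeds are independent, so the conditional mean of $\sum_ib(\theta,\omega_i)$ in (2) is $\sum_i\beta(\theta,x_i)$. Write $\theta=\theta_0+h/\sqrt n$. By (9), the conditional mean of $w^\circ(\theta)$ on $F$ is
$$1+\chi n^{-1/2}\{B+(c_1+c_2)^\top(U-h)\}+O(\eta). \tag{15}$$
The terms $n^{-1/2}\Pi$ and $\zeta_h$ in (8) are $O(R^3\delta)$. Hence, on $F$,
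$$\frac{L_\theta}{L_{\theta_n}}=e^{|Z|^2/2-|h-U|^2/2}\Big[1+\zeta_h-\zeta_{h_n}+\frac{\Pi(h,U)-\Pi(h_n,U)}{\sqrt n}+O(\eta)\Big]. \tag{16}$$

Multiply (15) by (16) and integrate over $|h|<R$. Products of two small terms are $O(\eta)$. Since $|U|\le R/2$, the integrals of the polynomial terms can be extended to $\mathbb R^p$ at negligible relative cost. The terms in $\Pi$ give a function of $T$ alone, and the term in $U-h$ integrates to zero. The mean of $\zeta_h$ under the normal law with mean $U$ and covariance $\mathrm{Id}$ is $\zeta_U+\operatorname{tr}A/(2\sqrt n)$. Also, since $Z=U-h_n$ on $F$,
$$\zeta_U-\zeta_{h_n}=-Z^\top\Delta-\frac{Z^\top AZ}{2\sqrt n}. \tag{17}$$
Thus $W^\circ=\nu(T)e^{V+O(\eta)}1_F$, with $B_*=\chi B$ and $\nu(T)=(2\pi/n)^{p/2}e^{|Z|^2/2+o(1)}$.

*The plug-in sampler.* Take $W=L_T/L_{\theta_n}$ on $\{T\in\mathcal T\}$, and $W^\circ=W1_F$. Condition 1 holds exactly. Equations (16) at $h=U$ and (17) give the required form of $W^\circ$.

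To bound $W$ off $F$, set
$$M_n(\underline x)=\sum_i\Big(1+\sup_{\alpha\in\Theta_0}|S(\alpha,x_i)|\Big).$$
Every $L^m$ norm of $M_n$ is $O(n)$, uniformly over $P_\theta$ with $\theta\in\Theta_0$. The map $\theta\mapsto\log L_\theta$ is $M_n$-Lipschitz. Integrating over the ball of radius $1/M_n$ about $t\in\mathcal T$ gives $L_t\le CM_n^p\int_{\Theta_n}L_\theta\,d\theta$. Hence
$$\mathbb E[W;\,T\in\mathcal T,\,F^c]\le C\int_{\Theta_n}\mathbb E_\theta[M_n^p;\,T\in\mathcal T,\,F^c]\,d\theta.$$
This is negligible by Lemma 7.1 and the Cauchy–Schwarz inequality. ∎

It remains to understand the law of $N$ given $T$. We obtain it from the sampler itself, whose seeds are nearly independent of $T$.

**Lemma 7.4.** *For every $m$, $\|\mathbb E[N\mid T]-\mathbb EN\|_m\to0$. In every subsequential limit law of $(Z,N)$, the two components are independent.*

*Proof.* Let $\underline Y$ be the output of corrected ICSS with the solver (3). By Lemmas 7.2 and 7.3, $\mathcal H_n=O(\delta^2)$. So the laws of $(\underline X,T)$ and $(\underline Y,T)$ differ by $o(1)$ in total variation.

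For $t\in\mathcal T$ and seeds in $G_n$, the acceptance probability is $1/2+o(1)$, by (6). The law of the accepted seeds is therefore within $o(1)$ in total variation of the law of fresh seeds, uniformly in $t\in\mathcal T$. On $G_n$, (11) gives $N(\underline Y,t)=N_0+o(1)$, and $N_0$ depends only on the seeds.

It follows that, for each bounded Lipschitz $\psi$,
$$\sup_{|k|\le1}\big|\mathbb E[k(T)\psi(N)]-\mathbb Ek(T)\,\mathbb E\psi(N_0)\big|\to0,$$
where the supremum is over measurable functions $k$. This proves the asymptotic independence. It also shows that $\mathbb E[\psi(N)\mid T]-\mathbb E\psi(N)\to0$ in $L^1$. Since $N$ has bounded moments, truncation extends this to the coordinates of $N$, and interpolation extends it to every $L^m$. ∎

### 7.3 Proofs of the main results

*Proof of Theorem 4.3 and Proposition 4.4.* Given $T$, the expression (14) is linear in $N$. By Lemma 7.4, $V-\mathbb E[V\mid T]$ equals (14) with $N-\mathbb EN$ in place of $N$, up to $o(\delta)$ in $L^2$.

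Any subsequence has a further subsequence along which $1/(\sqrt n\delta)$ converges and $(Z,N-\mathbb EN)$ converges in law. All moments then converge. In the limit, $Z$ is standard normal and independent of the second component.

For fixed $\Delta$ and fixed symmetric $A$, the functions $Z^\top\Delta$, $\frac12(\operatorname{tr}A-Z^\top AZ)$ and $1$ are orthogonal under the standard normal law. The first two have second moments $|\Delta|^2$ and $|A|^2/2$. By (12),
$$\mathbb E\operatorname{Var}(V\mid T)=\sigma_n^2+\frac{\gamma^2}{2n}+\frac{\operatorname{Var}B_*}{n}+o(\delta^2),$$
where $\operatorname{Var}B_*$ tends to $0$, $\tau^2$ and $\gamma_0^2/4$ in the three cases. Lemma 7.2 now gives the Hellinger expansions and the KL lower bounds. The expected number of trials follows from the acceptance probability $1/2+o(1)$.

It remains to show that (A4) implies $\|\log^-q\|_2\le n^C$. Apply Lemma 3.2 with $O$ the interior of $\Theta_0$, with $G$ of probability one, and with $\theta'=\theta_n$. For both ICSS samplers, $w\ge\frac12\min\{1,|\det J|\}$. Since $\log L_\theta$ is $M_n$-Lipschitz,
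$$W\ge C^{-1}\exp(-\Lambda_n-CM_n)>0.$$
The $t$-marginal of $W\,dP$ is absolutely continuous by Lemma 3.2. As $W>0$, the estimator $T$ has a Lebesgue density $g$. Therefore $Q_t\ge\bar Q_t=g(t)WP_t$, and
$$\log^-q\le\log^-g(T)+\Lambda_n+CM_n+C.$$
Let $g_1(t)\propto(1+|t|)^{-p-1}$ be a probability density. Since $\mathbb E[g_1(T)/g(T)]\le1$, the variable $\log^+\{g_1(T)/g(T)\}$ has exponential tails. Thus
$$\|\log^-g(T)\|_2\le C+C\|\log(1+|T|)\|_2.$$
Assumption (A4) now gives the required bound. ∎

*Proof of Theorem 4.5.* Work under $P=P_{\theta_0}$. Let $\mathcal D_n$ be either risk, and let $\varphi$ be the corresponding function $\varphi_K$ or $\varphi_H$. Write $\mathcal D_n^*$ for the supremum in the theorem. It suffices to show that every subsequence has a further subsequence along which $\liminf\delta^{-2}(\mathcal D_n^*-e_n)\ge0$.

By tightness, we may assume that
$$\Big(U,\ \frac{A}{\sqrt n\,\delta},\ \frac{\Delta-\mathbb E\Delta}{\delta}\Big)\ \xrightarrow{d}\ (U_\infty,A_\infty,\Delta_\infty).$$
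By Lemma 7.4, $U_\infty$ is standard normal and independent of $(A_\infty,\Delta_\infty)$. By (12) and the moment bounds,
$$\delta^{-2}e_n\to\tfrac14\mathbb E|A_\infty|^2+\tfrac12\mathbb E|\Delta_\infty|^2. \tag{18}$$

*Step 1: a bound that does not involve the sampler.* Fix a probability measure $\lambda$ with weights $\lambda_j$ on finitely many points $h_j\in\mathbb R^p$. Put $L_j=L_{\theta_0+h_j/\sqrt n}$. The conditional law under this parameter has density $r_j=L_j/\mathbb E[L_j\mid T]$ with respect to $P_t$.

Let $q$ be the density of the absolutely continuous part of $Q_t$ with respect to $P_t$. Since $\mathbb E[L_jq/r_j]\le1$, both risks satisfy
$$\mathcal D_n(\theta_0+h_j/\sqrt n,Q)\ge\mathbb E[L_j\,\varphi(q/r_j)].$$
Once $m_n\ge\max_j|h_j|$, it follows that
$$\mathcal D_n^*\ge\mathbb E\min_{u\ge0}\sum_j\lambda_jL_j\,\varphi(u/r_j). \tag{19}$$

*Step 2: the limit of this bound.* The quantity $\mathbb E[L_j;F^c]$ is the probability of $F^c$ under $\theta_0+h_j/\sqrt n$, so it is negligible. On $F$, (8) gives $L_j=\nu_j(T)\exp\{\zeta_{h_j}+O(\eta)\}$, where $\log\nu_j(T)=h_j^\top U-|h_j|^2/2+o_p(1)$. The calculation in (13) then yields
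$$\log r_j=\zeta_{h_j}-\mathbb E[\zeta_{h_j}\mid T]+o_p(\delta).$$
By Lemma 7.4, the vector $(L_j,\ \delta^{-1}\log r_j)_j$ converges in law to $(\ell_{h_j},z_{h_j})_j$, where
$$\ell_h=e^{h^\top U_\infty-|h|^2/2},\qquad z_h=-h^\top\Delta_\infty+\tfrac12h^\top A_\infty h-h^\top A_\infty U_\infty.$$

The function $\varphi$ decreases on $(0,1)$ and increases on $(1,\infty)$. So the minimum in (19) is attained between $\min_jr_j$ and $\max_jr_j$, both of which tend to 1 in probability. The minimum therefore equals
$$\big(\tfrac12+o_p(1)\big)\min_{y\in\mathbb R}\sum_j\lambda_jL_j(\log r_j-y)^2.$$
Fatou's lemma for convergence in law gives
$$\liminf\delta^{-2}\mathcal D_n^*\ \ge\ \tfrac12\,\mathbb E\min_{y\in\mathbb R}\int\ell_h(z_h-y)^2\,\lambda(dh). \tag{20}$$

*Step 3: a diffuse prior.* For fixed $(U_\infty,A_\infty,\Delta_\infty)$, the functions $\ell_h$, $\ell_hz_h$ and $\ell_hz_h^2$ are bounded and continuous in $h$. The minimum in (20) is thus continuous under weak convergence of $\lambda$. By Fatou's lemma, (20) extends to every probability measure $\lambda$.

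Take $\lambda$ to be centered normal with covariance $\rho^2\mathrm{Id}$, and put $v=\rho^2/(1+\rho^2)$. After normalization, $\ell_h\lambda(dh)$ is the law of $vU_\infty+\sqrt v\,Z'$, with $Z'$ standard normal. Under this law, $z_h$ has variance
$$v\,\big|\Delta_\infty+(1-v)A_\infty U_\infty\big|^2+\tfrac12v^2|A_\infty|^2.$$
The normalizing factor $\int\ell_h\,d\lambda$ changes the law of $U_\infty$ to a centered normal law with covariance $(1+\rho^2)\mathrm{Id}$. It leaves $U_\infty$ independent of $(A_\infty,\Delta_\infty)$, so the cross term has mean zero. The right side of (20) is therefore at least
$$\tfrac v2\,\mathbb E|\Delta_\infty|^2+\tfrac{v^2}4\,\mathbb E|A_\infty|^2.$$
Letting $\rho\to\infty$ and comparing with (18) completes the proof. ∎
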